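# THE CONVEX HIGH REYNOLDS NUMBER LIMIT OF A LONG-HORIZON CONTROL PROBLEM FOR THE PERIODIC TWO-DIMENSIONAL NAVIER-STOKES SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-dimensional viscous fluid, driven by a bounded stationary force, is to be kept near rest by a distributed control with quadratic cost and box constraints. For periodic boundary conditions, the globally optimal cost per unit time is shown to converge to the value of a convex problem of plane plasticity as the viscosity $\nu$ tends to zero and the horizon and the control bounds tend to infinity. No smallness or second order condition is imposed. The optimal controls converge in time-averaged $L^2$ to a stationary control given by one Hilbert space projection. For no-slip walls, upper and lower bounds are obtained, which coincide if this projection vanishes on the wall. The proof rests on smooth stationary flows of asymptotically minimal energy whose inertial forces converge strongly in $L^2$ to a prescribed force. For Kolmogorov forcing in an explicit amplitude range, with zero initial state, long horizons and fixed bounds exceeding the amplitude, the error is of exact order $\nu^{2/3}$. In that case every optimal flow oscillates on the scale $\nu^{1/3}$, and the SQP-method started from zero terminates at a stationary point which is not globally optimal.

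**Key words.** Box constraints, convex relaxation, global optimality, Navier-Stokes, optimal control, Reynolds stress, vanishing viscosity.

**AMS subject classifications.** 49J45, 49N15, 76D55, 90C55.

## 1. Introduction

This paper is concerned with the global minimizers of a flow control problem when the data are large and the viscosity is small. The problem is

$$
\begin{aligned}
&\text{minimize}\quad J(y,u)=\frac12\int_0^T\!\!\int_\Omega|y|^2\,dx\,dt+\frac\alpha2\int_0^T\!\!\int_\Omega|u|^2\,dx\,dt\quad\text{over }u\in U_{\rm ad}\\
&\text{subject to}\quad y_t+(y\cdot\nabla)y-\nu\Delta y+\nabla\varpi=f+u,\quad \operatorname{div}y=0,\quad y(0)=y_0,
\end{aligned}\tag{1.1}
$$

where

$$
U_{\rm ad}=\{u\in L^2((0,T)\times\Omega)^2:\ |u_1|,|u_2|\le M\text{ a.e.}\},\qquad 0<M\le\infty .
$$

The force $f$ is independent of time. The set $\Omega$ is either the torus $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ or a smooth bounded planar domain with $y=0$ on the boundary. Thus $J$ is the tracking functional whose target is the fluid at rest.

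Hintermüller and Hinze [9] proved locally quadratic convergence of an SQP-semismooth Newton method for box-constrained Navier-Stokes control. They assume that $J_y$ is small at the solution. This keeps the adjoint state small, so that the convective term cannot destroy the convexity of the Lagrangian on the linearized constraint. Later convergence results [4, 18] assume second order conditions at a given local solution instead. Bounds on the adjoint also certify global optimality, as shown for semilinear equations in [1]. For long horizons, Zamorano [19] established a turnpike property for the Navier-Stokes system, again under smallness conditions. These results do not describe the optimal cost, control or flow once the convective term dominates, which is the regime that motivates flow control.

We give such a description for (1.1). Let $Dp$ denote the symmetric gradient and $|Dp|$ its spectral norm. On the torus, for every bounded solenoidal $f$ and smooth $y_0$, Theorem 3.1 states that

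$$
\frac1T\min J\ \longrightarrow\ \max\Big\{\int_\Omega f\cdot p-\frac{|p|^2}{2\alpha}\,dx:\ \operatorname{div}p=0,\ |Dp|\le\tfrac12\Big\}\tag{1.2}
$$

as $\nu\to0$, $T\to\infty$ and $M\to\infty$, at arbitrary relative rates. The optimal controls converge to $-p^*/\alpha$, where $p^*$ is the unique maximizer. The constraint $|Dp|\le\frac12$ says that the integrand of the Lagrangian is convex in $y$. So the convexity that smallness assumptions are meant to secure holds in the limit for forces of any size, and the duality gap closes. The mechanism is that fine-scale motion generates a Reynolds stress which carries the part of $f$ not cancelled by the control. The kinetic energy needed for this is the weight of an optimal truss in the sense of Michell [2, 13], with isotropic stresses free of charge.

The lower bound in (1.2) is a test function argument of the type used by Doering and Foias [7]. The constraint $I+2Dp\ge0$, and its duality with Euler subsolutions, appear in Brenier's treatment of the initial value problem [3]. Bounds on time averages are known to be sharp when one optimizes over general nonlinear auxiliary functionals [15, 17]. In (1.2) linear functionals suffice.

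The main contribution is the matching upper bound. Generating a stress by modulated stationary flows is an idea from homogenization [12] and convex integration [6]; see [5] for the stationary Euler equations. Convex integration makes the residual small in a negative norm and produces rough solutions. In (1.1) the residual is paid for in $L^2$, so it has to be strongly small. Theorem 4.1 achieves this with smooth stationary flows of asymptotically minimal energy. Its proof uses a density property of the Euler operator linearized at a cellular flow, together with a way of cutting a stress field along its principal lines. We are not aware of earlier versions of Theorem 4.1 or of (1.2).

For Kolmogorov forcing in an explicit parameter range we keep $M$ fixed and determine the exact rate in (1.2). The exponent $2/3$ and the interpolation argument behind it parallel the work of Kohn and Müller on microstructure in solids [11]. Flows oscillating on the scale $\nu^{1/3}$ were used for a different purpose in [10]. In this example the strong regularity on which [9] relies fails at every global minimizer.

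Nonzero targets, fixed horizons, and fixed bounds $M$ for general $f$ are not treated. For no-slip walls we identify the limit only under an additional condition.

Section 2 introduces the limit problem. Section 3 states the main theorem and derives the identity behind the lower bound. The stationary flows are constructed in section 4, and the main theorem is proved in section 5. Section 6 deals with Kolmogorov flow.

## 2. Preliminaries

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\langle h\rangle=T^{-1}\int_0^Th\,dt$ for time averages. We set $v^\perp=(-v_2,v_1)$ and $\nabla^\perp=(-\partial_2,\partial_1)$. On the torus $C_c^\infty(\Omega)$ means $C^\infty(\Omega)$.

Let $\mathcal V$ be the space of solenoidal fields in $C_c^\infty(\Omega)^2$. Its closures in $L^2$ and $H^1$ are $H$ and $V$, and $\mathbb P$ is the orthogonal projection onto $H$. By $\mathcal S$ we denote the symmetric trace-free matrix fields with entries in $C_c^\infty(\Omega)$. A symmetric trace-free $2\times2$ matrix $S$ has the eigenvalues $\pm|S|$. Two such matrices satisfy $S:S'\le2|S||S'|$, with equality if one is a nonnegative multiple of the other.

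ASSUMPTION 2.1. *The data $\alpha>0$, $f\in H\cap L^\infty(\Omega)^2$ and $y_0\in V\cap C^\infty(\bar\Omega)^2$ are fixed, and $0<\nu\le1\le T$.*

For every $u\in U_{\rm ad}$ the state equation has a unique solution $y\in C([0,T];V)\cap L^2(0,T;H^2)$, which satisfies the energy equality [16]. We call $(y,u)$ an admissible pair. Problem (1.1) has a global minimizer by the direct method, as in [9, Theorem 3.1]. We put

$$m(\nu,T,M)=T^{-1}\min J .$$

Define

$$
K=\{p\in H:\ Dp\in L^\infty,\ |Dp|\le\tfrac12\text{ a.e.}\},\qquad N(g)=\sup_{p\in K}\,(g,p)\quad(g\in H).
$$

The set $K$ is closed and convex in $H$. On the torus, Korn's inequality gives $K\subset V$. Since $K$ contains a nonzero multiple of each element of $\mathcal V$ and $K=-K$, we have $N(g)>0$ for $g\ne0$.

The limit problem is to maximize

$$
d(p)=(f,p)-\frac1{2\alpha}\|p\|^2=\frac\alpha2\|f\|^2-\frac1{2\alpha}\|p-\alpha f\|^2
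$$

over $K$. Its solution $p^*$ is the projection of $\alpha f$ onto $K$. We set

$$
m^*=d(p^*),\qquad u^*=-p^*/\alpha,\qquad g^*=f+u^* .
$$

The projection is characterized by $(g^*,p-p^*)\le0$ for all $p\in K$. Hence

$$
N(g^*)=(g^*,p^*),\qquad m^*=N(g^*)+\frac\alpha2\|u^*\|^2=\frac\alpha2\big(\|f\|^2-\|g^*\|^2\big).\tag{2.1}
$$

## 3. The main result and the Lagrangian identity

THEOREM 3.1. *Let Assumption 2.1 hold, and let $(\nu,T,M)\to(0,\infty,\infty)$ along any sequence, where $M=\infty$ is allowed. Then*

$$
\sup_{p\in K\cap V}d(p)\le\liminf m(\nu,T,M)\le\limsup m(\nu,T,M)\le m^*.\tag{3.1}
$$

*Suppose that $p^*\in V$, which is always the case on the torus. Then $m(\nu,T,M)\to m^*$, and every choice of global minimizers $(y,u)$ satisfies*

$$
\langle\|u-u^*\|^2\rangle\to0,\qquad \tfrac12\langle\|y\|^2\rangle\to N(g^*).\tag{3.2}
$$

On the torus this yields a sharp threshold. If $\alpha|Df|\le\frac12$ a.e., then $g^*=0$, and it is asymptotically optimal to cancel the force and leave the fluid at rest. Otherwise $g^*\neq0$. By (2.1) and (3.2), the optimal cost is then strictly smaller, and the optimal flows retain a positive kinetic energy.

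The theorem is proved in section 5. For the lower bound we use the quadratic form

$$
\mathcal Q_p(y)=\int_\Omega\tfrac12|y|^2+y\cdot(Dp)y\,dx,
$$

which is nonnegative for $p\in K$.

LEMMA 3.2. *For every $p\in V$ and every admissible pair,*

$$
\frac{J(y,u)}T=d(p)+\langle\mathcal Q_p(y)\rangle+\frac\alpha2\Big\langle\Big\|u+\frac p\alpha\Big\|^2\Big\rangle-\nu\langle(\nabla y,\nabla p)\rangle-\frac{(y(T)-y_0,p)}T.\tag{3.3}
$$

*If $J(y,u)\le C_0T$, the last two terms are bounded in modulus by $C\nu^{1/2}$ and $CT^{-1/2}$, respectively. The constant $C$ depends only on $C_0$, $p$, $\alpha$, $f$ and $y_0$.*

*Proof.* Testing the state equation with $p$ gives

$$
0=\int_\Omega y\cdot(Dp)y\,dx+(f+u,p)-\nu(\nabla y,\nabla p)-\frac d{dt}(y,p).
$$

Add this to $\frac12\|y\|^2+\frac\alpha2\|u\|^2$, complete the square in $u$, and average in time. This proves (3.3). If $J\le C_0T$, the energy equality yields

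$$
\tfrac12\|y(T)\|^2+\nu T\langle\|\nabla y\|^2\rangle=\tfrac12\|y_0\|^2+T\langle(f+u,y)\rangle\le CT .
$$

Both bounds follow from the Cauchy-Schwarz inequality. $\square$

## 4. Stationary flows with prescribed inertial force

For $Y\in\mathcal V$ and $p\in K$ we have

$$
(\mathbb P\operatorname{div}(Y\otimes Y),p)=-\int_\Omega Y\cdot(Dp)Y\,dx\le\tfrac12\|Y\|^2.\tag{4.1}
$$

A stationary Euler flow balancing a force $g$ therefore has energy at least $N(g)$. This bound is sharp up to arbitrarily small $L^2$-perturbations of the force.

THEOREM 4.1. *For every $g\in H$ with $N(g)<\infty$ there are $Y_j\in\mathcal V$ such that*

$$
\|\mathbb P\operatorname{div}(Y_j\otimes Y_j)-g\|\to0,\qquad \tfrac12\|Y_j\|^2\to N(g).
$$

We first approximate $g$ by the divergence of a stress, then split the stress into pieces with disjoint supports, and finally realize each piece by a lattice of small elongated eddies.

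### 4.1. Reduction of the stress

LEMMA 4.2. *If $N(g)<\infty$, there are $S_j\in\mathcal S$ with $\mathbb P\operatorname{div}S_j\to g$ in $H$ and $\limsup\int_\Omega|S_j|\le N(g)$.*

*Proof.* Let $\mathcal C$ be the closure in $H\times\mathbb R$ of the convex cone

$$\Big\{(\mathbb P\operatorname{div}S,t):\ S\in\mathcal S,\ t\ge\int_\Omega|S|\Big\}.$$

We have to show that $(g,N(g))\in\mathcal C$. Otherwise separation provides $q\in H$ and $s\ge0$ such that

$$
(q,g)>sN(g),\qquad (q,\operatorname{div}S)\le s\int_\Omega|S|\quad\text{for all }S\in\mathcal S .
$$

Since $Dq$ is trace-free, the second inequality means that $Dq\in L^\infty$ and $|Dq|\le s/2$. If $s>0$, then $q/s\in K$, which contradicts the first inequality. If $s=0$, all multiples of $q$ belong to $K$, and $(q,g)>0$ contradicts $N(g)<\infty$. $\square$

An *orthogonal chart* $(G,\varphi)$ consists of an open set $G\subset\Omega$ and a smooth diffeomorphism $\varphi=(\varphi_1,\varphi_2)$ from $G$ onto an open planar set, with $\nabla\varphi_1\cdot\nabla\varphi_2=0$. For $A\in C_c^\infty(G)$ we put

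$$
R[A,\varphi]=\frac{A^2}4\sum_{i=1}^2\nabla^\perp\varphi_i\otimes\nabla^\perp\varphi_i .
$$

LEMMA 4.3. *Let $S\in\mathcal S$ and $\epsilon>0$. There are finitely many orthogonal charts $(G_j,\varphi^j)$ with pairwise disjoint domains, and $A_j\in C_c^\infty(G_j)$, such that $R=\sum_jR[A_j,\varphi^j]$ satisfies*

$$
\|\mathbb P\operatorname{div}(R-S)\|<\epsilon,\qquad \frac12\int_\Omega\operatorname{tr}R<\int_\Omega|S|+\epsilon .
$$

*Proof.* *Step 1: removal of the zeros.* On $O=\{S\ne0\}$ we have $S=2|S|\,\tau\otimes\tau-|S|I$. Here $\tau$ is a unit eigenvector for the positive eigenvalue, and it can locally be chosen smoothly. Fix a smooth function $\beta:[0,\infty)\to[0,1]$ with $\beta=0$ on $[0,1]$ and $\beta=1$ on $[2,\infty)$. Put

$$\beta_\delta=\beta(|S|/\delta),\qquad a=\beta_\delta\sqrt{2|S|}\in C_c^\infty(O).$$

Then $a^2/2\le|S|$ and $\mathbb P\operatorname{div}(a^2\tau\otimes\tau)=\mathbb P\operatorname{div}(\beta_\delta^2S)$. Moreover,

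$$
|\operatorname{div}(\beta_\delta^2S-S)|\le C|\nabla S|\,\mathbf 1_{\{|S|\le2\delta\}} .
$$

Since $\nabla S=0$ a.e. on $\{S=0\}$, the right-hand side tends to zero in $L^2$ as $\delta\to0$. We fix $\delta$ so that its norm is below $\epsilon/3$.

*Step 2: cuts along principal lines.* Near each point of $O$, the flow box theorem gives functions $s,n$ with nonvanishing gradients such that

$$\tau^\perp\cdot\nabla s=0,\qquad\tau\cdot\nabla n=0 .$$

They form an orthogonal chart. Cover $\operatorname{supp}a$ by finitely many coordinate squares $B_j=\{|s|,|n|<c_j\}$ whose charts extend, within $O$, to $\{|s|,|n|<3c_j\}$. We shall make $a$ vanish near all sides of these squares.

For the side $\{n=c_j,\ |s|\le c_j\}$ let

$$\chi=\gamma(s)\,\zeta\big((n-c_j)/h\big).$$

Here $\gamma\in C_c^\infty(-2c_j,2c_j)$ equals one near $[-c_j,c_j]$, the function $\zeta\in C_c^\infty(-1,1)$ equals one near zero, and both take values in $[0,1]$. Replacing $a$ by $(1-\chi)a$ subtracts $ba^2\tau\otimes\tau$ from the stress, where $b=1-(1-\chi)^2$. We have

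$$
\operatorname{div}(ba^2\tau\otimes\tau)=b\operatorname{div}(a^2\tau\otimes\tau)+a^2(\tau\cdot\nabla b)\tau .\tag{4.2}
$$

Because $\tau\cdot\nabla n=0$, this field is bounded uniformly in $h$. Its support has measure $O(h)$.

For the side $\{s=c_j,\ |n|\le c_j\}$ we interchange $s$ and $n$ in the definition of $\chi$. Now $\tau^\perp\cdot\nabla b$ is uniformly bounded, and

$$
a^2(\tau\cdot\nabla b)\tau=\nabla(a^2b)-b\nabla a^2-a^2(\tau^\perp\cdot\nabla b)\tau^\perp .
$$

Up to a gradient, (4.2) is again uniformly bounded and supported on a set of measure $O(h)$. The opposite sides are treated in the same way.

Each cut thus changes $\mathbb P\operatorname{div}(a^2\tau\otimes\tau)$ by $O(h^{1/2})$ in $L^2$ and does not increase $a$. We perform the cuts one after another, choosing each $h$ after the previous ones, with total error below $\epsilon/3$. The resulting function $a$ vanishes near $\bigcup_j\partial B_j$. Therefore

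$$a=\sum_ja_j,\qquad a_j\in C_c^\infty(G_j),\qquad G_j=B_j\setminus\bigcup_{i<j}\bar B_i .$$

*Step 3: choice of the aspect ratio.* On $G_j$ take $\varphi^j=(s/L,n)$ and $A_j=2a_j/|\nabla n|$. Then

$$
R[A_j,\varphi^j]=a_j^2\,\tau\otimes\tau+\frac{a_j^2|\nabla s|^2}{L^2|\nabla n|^2}\,\tau^\perp\otimes\tau^\perp .
$$

The last term tends to zero in $C^1$ as $L\to\infty$, which proves the assertion. $\square$

### 4.2. The cell problem

Let $k_1,k_2\in\mathbb R^2$ be nonzero and orthogonal, and let $\kappa^2=|k_1|^2+|k_2|^2$. On functions of $\theta\in\mathbb R^2$ we use

$$\hat\nabla=k_1\partial_{\theta_1}+k_2\partial_{\theta_2}$$

and the associated operators $\widehat{\operatorname{div}}$ and $\hat\Delta$. These are the usual operators in the variable $z$ defined by $\theta_i=k_i\cdot z$. Put

$$
w=\sin\theta_1\sin\theta_2,\qquad W=\hat\nabla^\perp w,\qquad \Pi_0=-\tfrac12\big(|W|^2+\kappa^2w^2\big).
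$$

Since $\hat\Delta w=-\kappa^2w$, the identity

$$(v\cdot\nabla)v=\tfrac12\nabla|v|^2+(\operatorname{curl}v)\,v^\perp\tag{4.3}$$

shows that

$$
\widehat{\operatorname{div}}(W\otimes W+\Pi_0I)=0 .\tag{4.4}
$$

In this section a function is called *periodic* if it is unchanged by both shifts $\theta_i\mapsto\theta_i+\pi$, and *antiperiodic* if each of them reverses its sign. The words *even* and *odd* refer to $\theta\mapsto-\theta$ and are applied componentwise. Thus $w$ is even, $W$ is odd, and both are antiperiodic.

Let $X$ be the Hilbert space of even periodic $L^2$-vector fields with mean zero, equipped with the mean square norm. For smooth odd functions $\Psi$ and $\Pi$, with $\Psi$ antiperiodic and $\Pi$ periodic, define

$$
\mathcal L(\Psi,\Pi)=\widehat{\operatorname{div}}\big(W\otimes\hat\nabla^\perp\Psi+\hat\nabla^\perp\Psi\otimes W+\Pi I\big)\in X .
$$

LEMMA 4.4. *The range of $\mathcal L$ is dense in $X$.*

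*Proof.* Let $p\in X$ be orthogonal to the range. It is orthogonal to the gradients of odd periodic functions by assumption, and to those of even ones by parity. Hence $\widehat{\operatorname{div}}\,p=0$. Polarizing (4.3) gives

$$
\mathcal L(\Psi,0)=\hat\nabla\big(W\cdot\hat\nabla^\perp\Psi+\kappa^2w\Psi\big)-(\hat\Delta\Psi+\kappa^2\Psi)\hat\nabla w .
$$

Consequently $p\cdot\hat\nabla w$ is orthogonal to $(\hat\Delta+\kappa^2)\Psi$ for every admissible $\Psi$.

The function $p\cdot\hat\nabla w$ is odd and antiperiodic. It therefore has an expansion in the functions $\sin(m_1\theta_1+m_2\theta_2)$ with $m_1,m_2$ odd. On these functions $\hat\Delta+\kappa^2$ acts as multiplication by

$$(1-m_1^2)|k_1|^2+(1-m_2^2)|k_2|^2,$$

which vanishes only for $|m_1|=|m_2|=1$. So $p\cdot\hat\nabla w$ is a combination of $\cos\theta_1\sin\theta_2$ and $\sin\theta_1\cos\theta_2$. Equivalently, there is a constant vector $e$ with

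$$(p-e)\cdot\hat\nabla w=0 .$$

Write $p-e=\hat\nabla^\perp\chi$ with $\chi\in H^1_{\rm loc}(\mathbb R^2)$. Then $W\cdot\hat\nabla\chi=0$. Near a noncritical point of $w$ we may use $w$ as a coordinate, and there $\chi$ is an $H^1$-function of $w$ alone. Hence, away from the critical points, $\chi$ has a continuous representative which is locally constant along the level curves of $w$.

In particular $\chi$ is constant on each open edge of the grid $\{w=0\}$. Its trace on the line $\theta_2=0$ is thus piecewise constant. The trace belongs to $H^{1/2}_{\rm loc}(\mathbb R)$, which excludes jumps, so it is constant. The same holds on the line $\theta_1=0$.

Since $\hat\nabla\chi$ is periodic, each shift $\theta_i\mapsto\theta_i+\pi$ changes $\chi$ by a constant. By the preceding paragraph both constants vanish. Therefore $p-e$ has mean zero, and $e=0$.

Finally, the noncritical level sets of $w$ in the cell $(0,\pi)^2$ are connected closed curves. They are invariant under the point reflection in the centre $(\pi/2,\pi/2)$. So $\chi$ is even about the centre, and $p=\hat\nabla^\perp\chi$ is odd about it. But $p$ is periodic and even about the origin, hence also even about the centre. We conclude that $p=0$. $\square$

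### 4.3. Modulated eddies

LEMMA 4.5. *Let $(G,\varphi)$ be an orthogonal chart, $A\in C_c^\infty(G)$ and $R=R[A,\varphi]$. For each $\epsilon>0$ there is $Y\in\mathcal V$, supported in $G$, with*

$$
\|\mathbb P\operatorname{div}(Y\otimes Y-R)\|<\epsilon,\qquad \Big|\,\|Y\|^2-\int_\Omega\operatorname{tr}R\,\Big|<\epsilon .
$$

*Proof.* We use section 4.2 with $k_i=\nabla\varphi_i(x)$. Then $W$, $\Pi_0$ and $\mathcal L=\mathcal L_x$ depend smoothly on $x\in G$, while $X$ does not depend on $x$.

For smooth $F(x,\theta)$, with period $2\pi$ in each $\theta_i$, let $\bar F$ be the mean in $\theta$, and let $F^\lambda(x)=F(x,\lambda\varphi(x))$. Then

$$\nabla F^\lambda=(\lambda\hat\nabla F+\nabla_xF)^\lambda .$$

If $F$ has compact support in $x$, the Riemann-Lebesgue lemma in the coordinates $\varphi$ gives

$$
\int_GF^\lambda\,dx\to\int_G\bar F\,dx\qquad(\lambda\to\infty).\tag{4.5}
$$

Note that $A^2\,\overline{W\otimes W}=R$. Define

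$$
\begin{aligned}
\Sigma&=W\otimes W-\overline{W\otimes W}+(\Pi_0-\bar\Pi_0)I,\\
r&=2\Sigma\nabla A+A\operatorname{div}_x\Sigma+\widehat{\operatorname{div}}\big(wW\otimes\nabla^\perp A+w\nabla^\perp A\otimes W\big).
\end{aligned}
$$

The field $\Sigma$ is even and periodic with mean zero, and $wW$ is odd and periodic. Hence $r(x,\cdot)\in X$ for every $x$.

Let $\delta>0$. By Lemma 4.4, for each $x\in\operatorname{supp}A$ there is a pair $(\Psi,\Pi)$ with $\|r(x,\cdot)+\mathcal L_x(\Psi,\Pi)\|_X<\delta$. By continuity the same pair works in a neighbourhood of $x$. Since $\mathcal L_x$ contains no $x$-derivatives, we can combine finitely many such pairs by a nonnegative partition of unity. This gives smooth functions $\Psi(x,\theta)$ and $\Pi(x,\theta)$, compactly supported in $x\in G$, with

$$
\|r+\mathcal L_x(\Psi,\Pi)\|_X<\delta\quad\text{for all }x\in\operatorname{supp}A .\tag{4.6}
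$$

Now set

$$
Y=\nabla^\perp\big(\lambda^{-1}Aw+\lambda^{-2}\Psi\big)^\lambda,\qquad \varpi=\big(A^2(\Pi_0-\bar\Pi_0)+\lambda^{-1}A\Pi\big)^\lambda .
$$

Then $Y\in\mathcal V$ is supported in $G$, and

$$
Y=\big(AW+\lambda^{-1}Y_1+\lambda^{-2}\nabla_x^\perp\Psi\big)^\lambda,\qquad Y_1=w\nabla^\perp A+\hat\nabla^\perp\Psi .
$$

We expand $\operatorname{div}(Y\otimes Y+\varpi I)$ in powers of $\lambda$. The coefficient of $\lambda$ vanishes by (4.4). The coefficient of $\lambda^0$ is

$$
\operatorname{div}_x(R+A^2\Sigma)+A\,\widehat{\operatorname{div}}\big(W\otimes Y_1+Y_1\otimes W+\Pi I\big)=\operatorname{div}R+A\big(r+\mathcal L_x(\Psi,\Pi)\big).
$$

For fixed $\delta$ the remaining terms are uniformly $O(\lambda^{-1})$. By (4.5) and (4.6),

$$
\limsup_{\lambda\to\infty}\|\mathbb P\operatorname{div}(Y\otimes Y-R)\|\le\delta\|A\|,\qquad \lim_{\lambda\to\infty}\|Y\|^2=\int_\Omega\operatorname{tr}R .
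$$

It remains to choose first $\delta$ and then $\lambda$. $\square$

*Proof of Theorem 4.1.* Apply Lemma 4.2, then Lemma 4.3 to each $S_j$, and then Lemma 4.5 in each of the resulting charts. The fields from different charts have disjoint supports, so their sum $Y_j$ produces no cross terms. With errors tending to zero, we obtain $\mathbb P\operatorname{div}(Y_j\otimes Y_j)\to g$ and $\limsup\frac12\|Y_j\|^2\le N(g)$. Passing to the limit in (4.1) gives $\liminf\frac12\|Y_j\|^2\ge N(g)$. $\square$

## 5. Convergence of the optimal values and controls

*Proof of Theorem 3.1.* Let $\epsilon>0$. By (2.1) and Theorem 4.1 with $g=g^*$, there is $Y\in\mathcal V$ such that

$$
\tfrac12\|Y\|^2+\frac\alpha2\|\mathbb P\operatorname{div}(Y\otimes Y)-f\|^2<m^*+\epsilon .
$$

Let $y(t)=(1-t)y_0+tY$ for $t\le1$ and $y(t)=Y$ for $t\ge1$. This is the state belonging to the control

$$
u=\mathbb P\big(y_t+(y\cdot\nabla)y-\nu\Delta y\big)-f .
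$$

Since $\mathbb P$ preserves $C^\infty(\bar\Omega)^2$ and $f$ is bounded, we have $|u|\le M_0$ with $M_0$ independent of $\nu$ and $T$. For $M\ge M_0$ the pair is admissible. Hence, with $C$ independent of $\nu$, $T$ and $M$,

$$
m(\nu,T,M)\le\frac CT+\tfrac12\|Y\|^2+\frac\alpha2\big(\|\mathbb P\operatorname{div}(Y\otimes Y)-f\|+\nu\|\Delta Y\|\big)^2 .
$$

As $\epsilon$ is arbitrary, the upper bound in (3.1) follows.

In particular $J/T$ is eventually bounded along global minimizers. For $p\in K\cap V$, Lemma 3.2 and $\mathcal Q_p\ge0$ give

$$
m(\nu,T,M)\ge d(p)+\frac\alpha2\Big\langle\Big\|u+\frac p\alpha\Big\|^2\Big\rangle-C\big(\nu^{1/2}+T^{-1/2}\big).
$$

This proves the lower bound in (3.1). If $p^*\in V$, the choice $p=p^*$ yields $m(\nu,T,M)\to m^*$ and $\langle\|u-u^*\|^2\rangle\to0$. Finally, by (2.1),

$$
\tfrac12\langle\|y\|^2\rangle=m(\nu,T,M)-\frac\alpha2\langle\|u\|^2\rangle\to m^*-\frac\alpha2\|u^*\|^2=N(g^*).\qquad\square
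$$

REMARK 5.1. In a bounded domain, the elements of $K$ may slip along the wall, while those of $K\cap V$ may not. The two sides of (3.1) thus correspond to a wall that can take up shear stress and to one that cannot. We do not know the limit when $p^*\notin V$.

## 6. Kolmogorov flow and the SQP-iteration

We now keep the control bounds fixed and consider

$$
\Omega=\mathbb T^2,\qquad y_0=0,\qquad f=(F\cos x_2,0),\qquad 1<\alpha F<\pi/2,\qquad M>F.\tag{6.1}
$$

In this section $c$ and $C$ are positive constants depending only on $\alpha$, $F$ and $M$.

THEOREM 6.1. *Assume (6.1), let $\nu$ be sufficiently small, and let $T\ge\nu^{-2}$. Then the following statements hold.*

(a) *$c\,\nu^{2/3}\le m(\nu,T,M)-m^*\le C\nu^{2/3}$.*

(b) *Every global minimizer satisfies*

$$
\langle\|u-u^*\|^2\rangle+\langle\|y\|_{H^{-1}}^2\rangle\le C\nu^{2/3},\qquad \langle\|y\|^2\rangle\ge c,\qquad c\,\nu^{-2/3}\le\langle\|\nabla y\|^2\rangle\le C\nu^{-2/3}.
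$$

(c) *No global minimizer is isolated. In particular, the optimality system is not strongly regular at any of them.*

(d) *The SQP-method of [9, Algorithm 4.1], with exact subproblem solutions and with state, control and adjoint initialized by zero, reaches a stationary point in one step. At this point $J/T\ge m(\nu,T,M)+c$.*

*Proof.* *Step 1: the limit problem.* Let $\ell\in(0,\pi/2)$ solve $\ell=\alpha F\sin\ell$. Put $\xi=x_2-\pi/2$ and $I_+=\{|\xi|<\ell\}$, and let $I_-=I_++\pi$. Define

$$
\sigma(x_2)=F(\cos\xi-\cos\ell)-\frac{\ell^2-\xi^2}{2\alpha}\quad\text{on }I_+ .
$$

Extend $\sigma$ to $I_-$ by $\sigma(x_2+\pi)=-\sigma(x_2)$, and by zero to the remaining set $I_0$. On $I_+$ we have $\sigma'=\xi/\alpha-F\sin\xi$, so $\sigma>0$ there. At the endpoints $\sigma=\sigma'=0$, and the one-sided second derivative is $(1-\ell\cot\ell)/\alpha>0$.

The field $p=\alpha(F\cos x_2-\sigma',0)$ is Lipschitz, with

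$$
\partial_2p_1=\mp1\ \text{ on }I_\pm,\qquad |\partial_2p_1|\le\ell\cot\ell<1\ \text{ on }I_0.\tag{6.2}
$$

Thus $p\in K$. For every $q\in K$,

$$\int_\Omega\sigma'q_1=-2\int_\Omega\sigma\,(Dq)_{12}\le\int_\Omega|\sigma|,$$

with equality for $q=p$. Therefore $p^*=p$ and $g^*=(\sigma',0)\ne0$. Since $u_1^*=\xi/\alpha$ on $I_+$ and $u^*=-f$ on $I_0$, we also have $|u^*|\le F$.

Write $\mathcal Q=\mathcal Q_{p^*}$. By (6.2), its integrand is $\frac12(y_1\mp y_2)^2$ on $I_\pm$ and is uniformly positive definite on $I_0$.

*Step 2: the upper bound.* Let $\lambda=\lceil\nu^{-1/3}\rceil$. The function $\sqrt{2|\sigma|}$ is smooth on $\bar I_\pm$ and vanishes linearly at the endpoints. With $\beta$ from Lemma 4.3, put

$$a=\sqrt{2|\sigma|}\;\beta\big(\lambda\operatorname{dist}(x_2,I_0)\big).$$

Then $a$, $a'$ and $aa''$ are uniformly bounded, $a''=O(\lambda)$, $a'''=O(\lambda^2)$, and $\pm aa'=\sigma'+O(\lambda^{-1})$ on $I_\pm$. On $I_\pm$ set $\theta=\lambda(x_1\mp x_2)$ and

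$$
Y=\nabla^\perp(\lambda^{-1}a\sin\theta)=a\cos\theta\,(\pm1,1)-\lambda^{-1}a'\sin\theta\,(1,0).
$$

Let $Y=0$ on $I_0$. Using $Y\cdot\nabla\theta=-a'\sin\theta$, we find

$$
(Y\cdot\nabla)Y-\nabla\frac{a^2}2=\Big(\pm aa'+\frac{a'^2-aa''}\lambda\sin\theta\cos\theta,\ 0\Big)=g^*+O(\lambda^{-1})
$$

uniformly. Moreover $\Delta Y=O(\lambda^2)$ and $\mathcal Q(Y)=O(\lambda^{-2})$.

Take $y=\eta(t)Y$ with $\eta=\min(t/t_0,1)$. With the pressure $-\eta^2a^2/2$, this is the state for a control

$$
u=\eta'Y+\eta^2u^*-(1-\eta^2)f+O(\nu^{1/3}).
$$

For a sufficiently large fixed $t_0$ and small $\nu$, this control lies in $U_{\rm ad}$. Since $Y$ has zero mean in $x_1$, the last two terms in (3.3) vanish for $p=p^*$. We obtain

$$
m(\nu,T,M)-m^*\le C(\nu^{2/3}+T^{-1})\le C\nu^{2/3}.\tag{6.3}
$$

*Step 3: coercivity.* Decompose $y\in V$ as $y=\bar y+\nabla^\perp\psi$. Here $\bar y$ is the mean in $x_1$, and $\psi$ has zero mean in $x_1$. We claim that

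$$
\|\bar y\|^2+\|\psi\|^2\le C\mathcal Q(y).\tag{6.4}
$$

The coefficients of $\mathcal Q$ depend only on $x_2$, so $\mathcal Q(y)=\mathcal Q(\bar y)+\mathcal Q(\nabla^\perp\psi)$. The first summand controls $\bar y$ on $I_0$. As $\bar y_2$ is constant, it then controls $\bar y$ on $I_\pm$ as well.

By the Poincaré inequality in $x_1$, the second summand controls $\psi$ in $H^1(\mathbb T\times I_0)$, and hence its traces on the boundaries of the strips $\mathbb T\times I_\pm$. Inside these strips it controls $(\partial_2\pm\partial_1)\psi$ in $L^2$. Integration along the diagonal segments proves (6.4).

*Step 4: the lower bound.* Let $(y,u)$ be a global minimizer, and put

$$
E=\langle\mathcal Q(y)\rangle+\frac\alpha2\langle\|u-u^*\|^2\rangle,\qquad Z=\nu^2\langle\|\Delta y\|^2\rangle .
$$

The fields $h=g^*$ and $h=p^*$ are Lipschitz and independent of $x_1$. From $\|\nabla\bar y\|^2\le\|\bar y\|\|\Delta y\|$ and (6.4) we get, for every $\delta>0$,

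$$
\nu|\langle(\nabla y,\nabla h)\rangle|\le C\nu^{1/2}(EZ)^{1/4}\le\delta(E+Z)+C_\delta\nu .\tag{6.5}
$$

Test the state equation with $-\nu\Delta y$. On $\mathbb T^2$ we have $((y\cdot\nabla)y,\Delta y)=0$ [8]. Since $y_0=0$ and $f+u=g^*+(u-u^*)$, it follows that

$$Z\le\nu\langle(\nabla y,\nabla g^*)\rangle+C(EZ)^{1/2}.$$

Together with (6.5) this gives $Z\le C(E+\nu)$. Now Lemma 3.2, estimate (6.5) for $h=p^*$, and $T^{-1/2}\le\nu$ yield

$$
m(\nu,T,M)-m^*\ge\tfrac12E-C\nu .\tag{6.6}
$$

By (6.3) we conclude that $E+Z\le C\nu^{2/3}$. With (6.4), this proves the first estimate in (b). As in section 5, we also obtain $\frac12\langle\|y\|^2\rangle\to N(g^*)>0$ as $\nu\to0$, uniformly in $T\ge\nu^{-2}$.

Since $\langle\|\bar y\|^2\rangle\le CE$, we have $\langle\|\nabla\psi\|^2\rangle\ge c$. The interpolation inequality $\|\nabla\psi\|^2\le\|\psi\|^{4/3}\|\Delta y\|^{2/3}$ and Hölder's inequality in time give

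$$
c\le CE^{2/3}(Z/\nu^2)^{1/3}\le C\nu^{-2/3}(E+\nu).
$$

Hence $E\ge c\,\nu^{2/3}$, and (6.6) completes the proof of (a). The last two estimates in (b) follow by averaging $\|\nabla\psi\|^2\le\|\psi\|\|\nabla y\|$ and $\|\nabla y\|^2\le\|y\|\|\Delta y\|$.

*Step 5: proof of (c).* The problem is invariant under translations in $x_1$. Since $\psi\not\equiv0$, small translates of a minimizer are distinct minimizers converging to it, and their adjoint states are the corresponding translates. A strongly regular solution of a generalized equation is locally unique [14], so (c) follows.

*Step 6: proof of (d).* The first quadratic subproblem is (1.1) without the convective term. It is strictly convex. Its solution is therefore invariant under translations in $x_1$ and under the reflection $x_2\mapsto-x_2$. Thus $y=(U(t,x_2),0)$ with $U$ even in $x_2$. The adjoint state solves a backward Stokes problem with a source of this form, so it equals $q=(P(t,x_2),0)$ with $P$ even.

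The terms $(y\cdot\nabla)y$ and $(y\cdot\nabla)q$ vanish. The term $(\nabla y)^\top q=(0,P\,\partial_2U)$ is a periodic gradient, because $P\,\partial_2U$ is odd in $x_2$. Hence the first iterate solves the full optimality system.

Comparison with the pair $(0,-f)$ in the subproblem gives $J/T\le\frac\alpha2\|f\|^2$. Apply Lemma 3.2 with $p=\alpha f$. Since $y_2=0$, we have $\mathcal Q_{\alpha f}(y)\ge0$. By (2.1),

$$
\frac JT\ge\frac\alpha2\|f\|^2-C\nu^{1/2}=m^*+\frac\alpha2\|g^*\|^2-C\nu^{1/2}.
$$

In view of (6.3) and $g^*\neq0$, this proves (d). $\square$

REMARK 6.2. The computation of the first iterate in Step 6 is valid for all $M>F>0$. In the limit of Theorem 3.1 its cost per unit time tends to $\frac\alpha2\|f\|^2=\alpha\pi^2F^2$. On the other hand, $m^*\le N(f)\le\int_\Omega F|\sin x_2|\,dx=8\pi F$. In that limit, the stationary point found by the SQP-method therefore misses the global minimum by a factor of at least $\pi\alpha F/8$, which can be arbitrarily large.
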